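# On tracking the oscillations of wavelet estimators

Claude

*Autonomous unpublished manuscript*

The bias of a linear wavelet density estimator at a point oscillates rapidly as the bandwidth varies. We determine what is gained by following these oscillations with a local bandwidth, for the Haar wavelet and for continuous, compactly supported orthonormal scaling functions. The gain is in the rate of convergence. Suppose the wavelet has order $r$. At any non-zero point where the $r$th derivative of the density is locally continuous and non-zero, some bandwidth makes the estimator exactly unbiased, and so the least mean square error is $O(n^{-1})$. Over a Hölder class of any given smoothness, a local bandwidth computed from an independent pilot sample attains the minimax rate for mean integrated square error on a compact interval. This holds even for the histogram. At a single non-zero point, the amount of smoothness that can be exploited is at least $2r$. It is exactly 2 for the Haar wavelet, and is unlimited for Daubechies' four-coefficient wavelet, although that wavelet has order only 2. For bounded densities, the ideal local bandwidth also matches piecewise rational approximation with free knots and free degrees, at a cost of order $n^{-1}\log n$ per parameter.

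*Keywords:* convergence rate; density estimation; generalized kernel; histogram; local bandwidth; rational approximation; saturation; scaling function; wavelet; zero-bias bandwidth

## 1. Introduction

A kernel estimator of order $r$ makes use of only $r$ derivatives of the unknown density $f$. However smooth $f$ may be, small bandwidths give mean square error of size at least $n^{-2r/(2r+1)}$ wherever $f$ and $f^{(r)}$ are non-zero. This is known as saturation. Choosing among those bandwidths separately at each point improves only the constant.

Hall and Patil (1995) showed that a linear wavelet estimator is a generalized kernel estimator, for which
$$\text{bias}(x)\simeq h^r(r!)^{-1}f^{(r)}(x)\lambda_r(x/h),\qquad \text{var}(x)\simeq (nh)^{-1}f(x)\kappa(x/h), \tag{1.1}$$
where $\lambda_r$ and $\kappa$ are periodic. They asked whether a local bandwidth should track these oscillations. They took the least mean square error to fluctuate between two multiples of $n^{-2r/(2r+1)}$, so that only constants were at stake, and advised against tracking on practical grounds.

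We ask instead whether tracking can change the rate, and by how much. There are two reasons why it can. First, a relative change of order $h$ in the bandwidth carries the phase $x/h$ through a full period, while leaving the amount of smoothing almost unchanged. One bandwidth therefore supplies two adjustable parameters. Secondly, orthogonality forces $\lambda_r$ to take both signs. The phase can then be set so that the leading term in the bias cancels all the later ones. Thus the order of magnitude stated by Hall and Patil is incorrect for orthonormal wavelets.

Section 2 treats estimation at a point. We show that exactly unbiased bandwidths exist, and introduce a *tracking order* $\sigma$, which replaces $r$ as the limit to the smoothness that can be exploited. Classical kernels have $\sigma=r$, and orthonormal wavelets have $\sigma\ge 2r$. For the histogram $\sigma=2$, whereas for the next member of the Daubechies family $\sigma=\infty$.

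Section 3 treats integrated error. There, saturation disappears for all the orthonormal wavelets that we consider. A histogram whose bin-width is chosen locally from a pilot sample attains the rate $n^{-2s/(2s+1)}$ for any given smoothness $s$.

The closest earlier work is that of Hazelton (1998) and Sain and Scott (2002), who found zero-bias bandwidths for classical kernels in regions where $f$ is convex. That mechanism is not available for a non-negative kernel near a non-degenerate global mode, and so it leaves the integrated rate unchanged. Sweldens and Piessens (1994) showed that, at a fixed resolution, the error of a wavelet approximation has many zeros as a function of $x$. Two ways of gaining a limited number of orders are well known. A histogram gains one order at its bin centres (Scott 1985). Averaging a wavelet estimator over all shifts (Coifman and Donoho 1995) gives an autocorrelation kernel, which has order $2r$ (Saito and Beylkin 1993). The idea of cancelling higher-order bias by a small displacement occurs in data sharpening (Hall and Minnotte 2002), where the observations are moved. The adaptation results of Donoho and Johnstone (1994) and Lepski *et al.* (1997) require the order of the wavelet or kernel to match the smoothness being exploited. Here the order is fixed, and only the bandwidth is chosen.

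Proofs of the theorems are given in the Appendix.

## 2. Estimation at a point

### 2.1. SUMMARY

Section 2.2 defines the tracking order, and Section 2.3 discusses its value in examples. Unbiased bandwidths are obtained in Section 2.4. Section 2.5 shows that the tracking order governs convergence rates over Hölder classes.

### 2.2. DEFINITIONS AND BASIC PROPERTIES

Let $K$ be a symmetric function such that, for some $L\ge1$,
$$K(x+1,y+1)=K(x,y),\qquad K(x,y)=0\ \text{ if }|x-y|>L,\qquad \int K(x,y)\,dy=1. \tag{2.1}$$
We assume throughout that $K$ is either continuous or the Haar kernel, $I(\lfloor x\rfloor=\lfloor y\rfloor)$. Given a random sample $X_1,\dots,X_n$ from a bounded density $f$, put
$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK(x/h,X_i/h),\qquad K_hg(x)=h^{-1}\int K(x/h,y/h)g(y)\,dy .$$
The bias of $\hat f_h(x)$ is $\beta(x,h)=K_hf(x)-f(x)$. For locally bounded $g$, the quantity $K_hg(x)$ is continuous in $(x,h)$ while $x/h$ stays between consecutive integers, and everywhere if $K$ is continuous.

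Define the periodic moment functions $\lambda_j(\theta)=\int v^jK(\theta,\theta+v)\,dv$. If $g$ is a polynomial then
$$K_hg(x)-g(x)=\sum_{j\ge1}h^j(j!)^{-1}g^{(j)}(x)\lambda_j(x/h). \tag{2.2}$$
Boundedness of $K$ and the Cauchy–Schwarz inequality give
$$n^{-1}\Big\{(2Lh)^{-1}\inf_{|y-x|\le Lh}f(y)-C\Big\}\le \operatorname{var}\hat f_h(x)\le C(nh)^{-1}, \tag{2.3}$$
where $C$ depends only on $K$ and $\sup f$. Below, $c$ and $C$ denote generic positive constants not depending on $n$.

The *order* $r$ is the least $j\ge1$ such that $\lambda_j\not\equiv0$. It is finite, by Weierstrass's approximation theorem. The *tracking order* is
$$\sigma=\inf\{j\ge1:\ \lambda_j\not\equiv0\text{ and }\lambda_j\text{ does not take both signs}\},$$
with $\inf\emptyset=\infty$. Clearly $\sigma\ge r$.

Fix any $h_0>0$, and put
$$D(x,h)=\mathrm E\{\hat f_h(x)-f(x)\}^2,\qquad D^*(x)=\inf_{0<h\le h_0}D(x,h).$$
By an *empirical bandwidth* we mean a measurable function $\hat h(x)\in(0,h_0]$ of $x$ and of an independent pilot sample of size $n$ from $f$. Its mean square error is $\mathrm E\,D\{x,\hat h(x)\}$, which is at least $D^*(x)$. Splitting one sample into halves provides such a pilot without affecting rates.

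### 2.3. EXAMPLES

For a classical kernel, $K(x,y)=K_1(x-y)$, each $\lambda_j$ is constant and so $\sigma=r$.

An *orthonormal wavelet kernel* is a kernel as in Section 2.2 of the form
$$K(x,y)=\sum_\ell\phi(x+\ell)\phi(y+\ell),$$
where $\phi$ is compactly supported and has orthonormal integer translates. Then $K(x,y)=\int K(z,x)K(z,y)\,dz$. Multiply this identity by $(y-x)^j$ and integrate over $0<x<1$ and all $y$. By periodicity we may restrict $z$, instead of $x$, to $(0,1)$. Writing $y-x=(y-z)-(x-z)$, we obtain
$$\int_0^1\lambda_j=\sum_{i=0}^j\binom ji(-1)^i\int_0^1\lambda_i\lambda_{j-i}.$$
If $1\le j<2r$, only the terms $i=0$ and $i=j$ survive, and the identity gives $\int_0^1\lambda_j=0$. Hence
$$\sigma\ge2r\quad\text{for every orthonormal wavelet kernel.} \tag{2.4}$$

For the Haar kernel, $\lambda_1(\theta)=\frac12-\theta$ and $\lambda_2(\theta)=(\frac12-\theta)^2+\frac1{12}$ on $[0,1)$. Therefore $r=1$ and $\sigma=2$.

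Now put $a=\frac12(\sqrt3+1)$ and $b=\frac12(\sqrt3-1)$. Daubechies' four-coefficient scaling function is the continuous solution, with support $[0,3]$ and unit integral, of
$$2\phi(x)=a\phi(2x)+(1+a)\phi(2x-1)+(1-b)\phi(2x-2)-b\phi(2x-3). \tag{2.5}$$
It generates an orthonormal wavelet kernel of order $r=2$; see Daubechies (1992, Chapters 6 and 7).

**Theorem 2.1** *For the kernel generated by (2.5), every function $\lambda_j$ with $j\ge2$ takes both signs. In particular, $\sigma=\infty$.*

We have not determined $\sigma$ for the higher Daubechies wavelets, beyond the bound (2.4).

### 2.4. UNBIASED BANDWIDTHS

**Theorem 2.2** *Let $\mathscr I$ be a point or a compact interval, not containing the origin. Suppose that for each $x\in\mathscr I$ there is an integer $1\le k<\sigma$ such that $f$ has $k$ continuous derivatives near $x$, $f^{(k)}(x)\ne0$ and $\lambda_k\not\equiv0$. Then there exists $h_1>0$ such that, for every $x\in\mathscr I$, some $h\in[h_1,h_0]$ satisfies $\beta(x,h)=0$. Consequently,*
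$$\sup_{x\in\mathscr I}D^*(x)=O(n^{-1}).$$

*Remark 2.1*
By (2.4), the theorem applies to every orthonormal wavelet kernel if $f^{(r)}$ is continuous and non-zero near $\mathscr I$. By Theorem 2.1, its conclusion holds for the four-coefficient wavelet whenever $f$ is analytic near $\mathscr I$, with no condition on modes or points of inflection. (If $f$ is linear there, all small bandwidths are unbiased.)

*Remark 2.2*
If $f(x)>0$, then (2.3) shows that bandwidths achieving $O(n^{-1})$ stay away from zero, outside the range in which (1.1) is accurate. However, the improvement in rate does not depend on allowing such large bandwidths. Suppose $\sigma>r$ and $f^{(r)}$ is continuous and non-zero near $x\neq0$. Lemma A.2 then provides an unbiased bandwidth in $[H/2,H]$ for every sufficiently small $H$.

### 2.5. HOW MUCH SMOOTHNESS CAN BE EXPLOITED?

An unbiased bandwidth depends on $f$, and the rate $n^{-1}$ cannot be achieved from data uniformly over a smoothness class. Fix $s,B>0$, and let $m$ be the greatest integer strictly less than $s$. Write $\mathscr H_s$ for the class of densities satisfying
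$$f\le B,\qquad |f^{(m)}(x)-f^{(m)}(y)|\le B|x-y|^{s-m}\quad\text{for all }x,y.$$
The minimax rate over this class is $n^{-2s/(2s+1)}$, both at a point and in integrated error; see Tsybakov (2009).

**Theorem 2.3** *Let $x\ne0$ and $u=\min(s,\sigma)$. If $s>\sigma$, assume that $|\lambda_\sigma|$ is bounded away from zero. Then there is an empirical bandwidth $\hat h$, lying between two constant multiples of $n^{-1/(2u+1)}$, such that for all large $n$,*
$$c\,n^{-2u/(2u+1)}\le\sup_{f\in\mathscr H_s}D^*(x)\le\sup_{f\in\mathscr H_s}\mathrm E\,D(x,\hat h)\le C\,n^{-2u/(2u+1)} .$$

*Remark 2.3*
The condition on $\lambda_\sigma$ is used only for the lower bound. It holds for classical kernels, which saturate at $s=r$, and for the histogram, which saturates at $s=2$. The four-coefficient wavelet attains the minimax rate for every $s$.

*Remark 2.4*
If $K$ is continuous, the same rate can be reached without a pilot. Put $H=n^{-1/(2u+1)}$. By Lemma A.1, every linear functional vanishes somewhere on the curve
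$$h\mapsto\big(h^j\lambda_j(x/h)\big)_{1\le j<u},\qquad cH\le h\le H.$$
The origin therefore lies in the convex hull of that curve. Hence a fixed convex combination $\sum w_i\hat f_{h_i}(x)$ has bias $O(H^u)$ and variance $O\{(nH)^{-1}\}$. By the intermediate value theorem, for every sample this combination equals $\hat f_h(x)$ for some $h\in[cH,H]$. The last step needs non-negative weights, which are not available in the classical extrapolation method of Schucany and Sommers (1977).

## 3. Integrated error

### 3.1. SUMMARY

In this section $\mathscr I$ is a compact interval of positive length, which may contain the origin unless we say otherwise. The condition $\sigma>r$ means simply that $\lambda_r$ takes both signs, and holds for every orthonormal wavelet kernel. Section 3.2 bounds the ideal error under that condition, and Section 3.3 treats empirical bandwidths. Section 3.4 gives an asymptotic formula for the histogram.

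### 3.2. COMPARISON WITH PIECEWISE RATIONAL APPROXIMATION

Suppose $\mathscr I$ is divided into finitely many intervals, on the $i$th of which $g$ is a ratio of real polynomials of degree at most $d_i$. We call $g$ piecewise rational, and define its complexity to be $N(g)=\sum(1+d_i)$.

**Theorem 3.1** *Assume $\sigma>r$. For every bounded density $f$ and all $n\ge2$,*
$$\int_{\mathscr I}D^*\le C\inf_g\Big\{\int_{\mathscr I}(f-g)^2+N(g)\,n^{-1}\log n\Big\},$$
*where the infimum is over all piecewise rational $g$, and $C$ depends only on $K$, $h_0$, $\sup f$ and the length of $\mathscr I$.*

*Remark 3.1*
Donoho and Johnstone (1994) compared ideal selection of wavelet coefficients with ideal piecewise polynomial fitting, for degrees less than the order of the wavelet. Here the degrees are unrestricted, and the constant does not depend on them.

*Remark 3.2*
Hall and Patil modelled irregular features by densities such as $c_1+c_2\cos\omega x$ on $\mathscr I=[0,1]$, with $c_1,c_2$ bounded and $\omega$ large. They used $(\omega/n)^{2r/(2r+1)}$ as the benchmark for an optimally tuned linear estimator. Taking $g$ to be a Taylor polynomial of degree $\lceil 8\omega+\log n\rceil$, we see that the ideal error is in fact $O\{(\omega+\log n)n^{-1}\log n\}$.

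### 3.3. EMPIRICAL BANDWIDTHS

**Theorem 3.2** *Assume $\sigma>r$, and let $s>0$. Then there is an empirical bandwidth $\hat h(x)$ such that, for all large $n$,*
$$c\,n^{-2s/(2s+1)}\le\sup_{f\in\mathscr H_s}\int_{\mathscr I}D^*\le\sup_{f\in\mathscr H_s}\int_{\mathscr I}\mathrm E\,D\{x,\hat h(x)\}\,dx\le C\,n^{-2s/(2s+1)} .$$

*Remark 3.3*
The sign condition cannot be dropped. If $|\lambda_r|$ is bounded away from zero, take $f(y)=c_1+c_2y^r>0$, with $c_2\neq0$, within distance $Lh_0$ of $\mathscr I$. Then (2.2) and (2.3) give $\int_{\mathscr I}D^*\ge cn^{-2r/(2r+1)}$. Orthogonality excludes this possibility, and so has a statistical consequence as well as a computational one.

*Remark 3.4*
The rule in the proof fits piecewise polynomials to the pilot sample, and selects a bandwidth at which the fit is reproduced exactly. It uses the value of $s$. The theorem describes what bandwidth choice can achieve; we do not claim that the result improves on the pilot fit.

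### 3.4. THE HISTOGRAM

**Theorem 3.3** *Let $K$ be the Haar kernel, let $0\notin\mathscr I$, and let $f$ have two continuous derivatives near $\mathscr I$. Suppose the zeros of $f'$ in $\mathscr I$ are interior points $z_1,\dots,z_\nu$, where $\nu\ge1$ and $f(z_i)f''(z_i)\ne0$. If $h_0$ is sufficiently small then, as $n\to\infty$,*
$$\int_{\mathscr I}D^*\sim\frac{\log n}{5\sqrt3\,n}\sum_{i=1}^\nu f(z_i).$$

*Remark 3.5*
To first order, the ideal error depends only on the heights of the modes and antimodes. Taking $f$ quadratic near $\mathscr I$ shows that the logarithm in Theorem 3.1 cannot in general be removed. For that same density the four-coefficient wavelet has ideal error $O(n^{-1})$, by Remark 2.1.

## Appendix: Proofs

### A.1. THREE LEMMAS

Each bandwidth below is a zero of a continuous function on a compact interval. Taking the largest such zero makes the choice measurable.

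**Lemma A.1** *Let $m<\sigma$ be a non-negative integer. There exists $c>0$ such that, if $0<H\le c|x|$ and $g$ is a polynomial of degree at most $m$, then $K_hg(x)=g(x)$ for some $h\in[cH,H]$.*

*Proof.* For the Haar kernel $m\le1$, and we choose $h$ so that $x$ is a bin centre. Let $K$ be continuous, and let $\mathscr J$ be the set of $1\le j\le m$ with $\lambda_j\not\equiv0$. By (2.2),
$$K_hg(x)-g(x)=F_\alpha(h/H,x/h),\qquad F_\alpha(t,\theta)=\sum_{j\in\mathscr J}\alpha_jt^j\lambda_j(\theta),$$
where $\alpha_j=H^jg^{(j)}(x)/j!$. The case $\alpha=0$ is trivial, and so we may take $\alpha$ to be a unit vector.

For small $t$ the first non-zero term of $F_\alpha$ dominates, and the corresponding $\lambda_j$ takes both signs. Hence there are $t_\alpha\in(0,1)$ and phases $\theta_\pm$ with $\pm F_\alpha(t_\alpha,\theta_\pm)>0$. These inequalities persist under small changes in $\alpha$ and $t$. By compactness of the sphere, there are finitely many $t_i\in(0,1)$ and a $\delta\in(0,1)$ with the following property. For each unit $\alpha$ there exist $i$ and $\theta_\pm$ such that $\pm F_\alpha(t,\theta_\pm)>0$ for all $t\in[(1-\delta)t_i,t_i]$.

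As $h/H$ runs over that interval, $x/h$ covers an interval of length at least $\delta|x|/H$. This is at least 1 if $c\le\delta$. Both phases therefore occur, and continuity gives a zero. Finally take $c\le(1-\delta)\min t_i$. ∎

**Lemma A.2** *Assume $\sigma>r$. There exists $\epsilon>0$ with the following property. If $0<H\le|x|/2$, and $g^{(r)}$ is continuous and satisfies*
$$|g^{(r)}(y)-g^{(r)}(x)|\le\epsilon|g^{(r)}(x)|\qquad\text{for }|y-x|\le LH,$$
*then $K_hg(x)=g(x)$ for some $h\in[H/2,H]$.*

*Proof.* By Taylor's theorem, for $h\le H$,
$$K_hg(x)-g(x)=h^r(r!)^{-1}g^{(r)}(x)\{\lambda_r(x/h)+\rho\},\qquad|\rho|\le C\epsilon .$$
As $h$ runs over $[H/2,H]$, the phase covers an interval of length at least 2, and so covers some $(\ell,\ell+1)$ with $\ell$ an integer. There the left-hand side is continuous in $h$. For small $\epsilon$ it either vanishes identically or takes both signs. ∎

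**Lemma A.3** *Assume $\sigma>r$. Let $g$ be piecewise rational on $\mathscr I$, and let $t>0$. There is a set $E(g,t)$ of measure at most $CN(g)t$, with $C$ depending only on $K$, such that for each $x\in\mathscr I\setminus E(g,t)$ the interval $[x-Lt,x+Lt]$ lies within one piece, and $K_hg(x)=g(x)$ for some $h\in[t/2,t]$.*

*Proof.* Put $\tau=C_1t$, where $C_1\ge2L$ will be chosen large. Place in $E(g,t)$ all points within distance $\tau$ of the origin or of an end of a piece. On a piece where $G=g^{(r)}$ vanishes identically, nothing more is needed. Otherwise write
$$G(x)=\text{const.}\prod_{i=1}^M(x-z_i)^{e_i},\qquad e_i=\pm1,\quad z_i\in\mathbb C,$$
where $M\le2(r+1)d$ and $d$ is the degree on that piece. Add to $E(g,t)$ the points of the piece at which
$$|G'(x)/G(x)|>\tau^{-1}\qquad\text{or}\qquad\sum|x-z_i|^{-2}>\tau^{-2}. \tag{A.1}$$

Since $G$ is real,
$$G'(x)/G(x)=\sum e_i\operatorname{Re}(x-z_i)^{-1}=\text{p.v.}\int(x-y)^{-1}\,d\mu(y).$$
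Here $\mu=\sum e_i\mu_i$, and $\mu_i$ is the Cauchy law, possibly degenerate, with centre $\operatorname{Re}z_i$ and scale $|\operatorname{Im}z_i|$. The weak-type inequality for the Hilbert transform (Loomis 1946) states that such an integral exceeds $1/\tau$ in modulus on a set of measure at most $C\|\mu\|\tau$. In our case $\|\mu\|\le M$.

Outside the intervals $|x-\operatorname{Re}z_i|\le\tau$, the sum in (A.1) has integral at most $2M/\tau$. By Markov's inequality, the second set in (A.1) has measure at most $4M\tau$. Summing over pieces gives the stated bound on the measure.

At any remaining point, $|x-z_i|\ge\tau$ for all $i$. Since $|\log(1+w)-w|\le|w|^2$ for $|w|\le\frac12$, we have for $|y-x|\le Lt$,
$$\Big|\sum e_i\log\Big(1+\frac{y-x}{x-z_i}\Big)\Big|\le L/C_1+(L/C_1)^2 .$$
The exponential of this sum is $G(y)/G(x)$. If $C_1$ is large, Lemma A.2 applies with $H=t$. ∎

### A.2. PROOF OF THEOREM 2.1

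We use the standard identities $\sum\phi(x+\ell)=1$ and $\sum(x+\ell)\phi(x+\ell)=\int y\phi(y)\,dy=1-b$. With $w(x)=\phi(x+2)$, they give for $0\le x\le1$,
$$\phi(x)=x+b+w(x),\qquad\phi(x+1)=1-b-x-2w(x). \tag{A.2}$$
From these, $\phi(0)=0$ and (2.5),
$$\phi(1)=a,\quad\phi(2)=-b,\quad\phi(\tfrac12)=\tfrac12a^2,\quad\phi(\tfrac32)=0,\quad\phi(\tfrac52)=\tfrac12b^2 .$$
Also $\lambda_j(\theta)=\sum\phi(\theta+\ell)m_j(\theta+\ell)$, where $m_j(t)=\int(y-t)^j\phi(y)\,dy$ is a polynomial of degree $j$.

*Odd $j\ge3$.* Symmetry and periodicity of $K$ give $\int_0^1\lambda_j=0$, so it suffices to show that $\lambda_j\not\equiv0$. By (A.2), $\lambda_j=P+Qw$ on $[0,1]$. Here $P$ is a polynomial and $Q$ is the second difference of $m_j$, a non-zero polynomial. If $\lambda_j$ vanished identically, $w$ would be rational. But (2.5) gives $w(1-2^{-k})=-b(-b/2)^k$, so that $w$ changes sign infinitely often.

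*Even $j\ge2$.* Put
$$A(t)=\int(t-y)_+\phi(y)\,dy,\qquad R(t)=\int(y-t)_+\phi(y)\,dy=A(t)-t+1-b .$$
Since $v^j=j(j-1)\int_0^\infty u^{j-2}(|v|-u)_+\,du$, we have
$$\lambda_j(\theta)=j(j-1)\int_0^\infty u^{j-2}S_\theta(u)\,du,$$
where
$$S_\theta(u)=\sum_\ell\phi(\theta+\ell)\{A(\theta+\ell-u)+R(\theta+\ell+u)\}.$$
We shall show that $S_0<0$ on $[0,2)$ and $S_{1/2}>0$ on $[0,\frac52)$. These functions vanish for larger $u$, and so $\lambda_j(0)<0<\lambda_j(\frac12)$ for all even $j\ge2$ at once.

For $0\le t\le1$ let $W(t)=R(2+t)$ and $q(t)=R(1+t)+2W(t)$. By (A.2), $q''(t)=1-b-t$, and
$$A(t)=\tfrac16t^3+\tfrac12bt^2+W(t)-W(0)-W'(0)t. \tag{A.3}$$
Integrating (2.5) twice gives
$$8W(t/2)=aW(t)-bq(t),\qquad 8W(1-t/2)=-bW(1-t),\qquad 8A(t/2)=aA(t). \tag{A.4}$$
By definition, $q(1)=W(0)$ and $q'(1)=W'(0)$. The first relation in (A.4) gives $bq(0)=-(8-a)W(0)$ and $bq'(0)=-(4-a)W'(0)$. These four linear equations yield, to five decimal places,
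$$W(0)=0.00171,\qquad W'(0)=0.01635,$$
$$q(t)=-0.03098-0.11763t+0.31699t^2-\tfrac16t^3 .$$
Hence $-0.0434\le q\le0.0018$ and $q'\le0.084$ on $[0,1]$.

The first two relations in (A.4) now show that
$$\sup|W|\le b(8-a)^{-1}\sup|q|\le0.0024.$$
Iterating the second gives $|W(1-t)|\le0.0192t^3$. By (A.3), $A(t)\ge0.29t^3$ on $[\frac12,1]$, and the third relation in (A.4) extends this to $[0,1]$. Collecting these facts, we have for $0\le t\le1$,
$$0.29t^3\le A(t)\le0.334t+0.001,\qquad A(1+t)=t+b+R(1+t)\ge t+0.3178,$$
$$-\min(0.084t,\,0.0434)-0.0048\le R(2-t)\le0.0066 .$$
Therefore
$$\begin{aligned}
S_0(2-t)&=aW(1-t)-bA(t)\le-0.07t^3,\\
S_0(1-t)&=a\{A(t)+R(2-t)\}-b\{A(1+t)+W(1-t)\}\le0.091t-0.104,\\
2S_{1/2}(\tfrac52-t)&=a^2W(1-t)+b^2A(t)\ge0.002t^3,\\
2S_{1/2}(\tfrac32-t)&=a^2R(2-t)+b^2A(1+t)\ge0.02 .
\end{aligned}$$

It remains to treat $S_{1/2}(u)$ for $0\le u\le\frac12$. On $[0,1]$ we have $A\ge0$ and $R(t)\ge0.29t^3-t+1-b\ge-0.077$. Also $A(\frac52-u)+R(\frac52+u)\ge1+b-0.0048$. Thus
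$$2S_{1/2}(u)\ge-0.077a^2+1.36b^2>0,$$
which completes the proof. ∎

### A.3. PROOF OF THEOREM 2.2

Fix $x\in\mathscr I$, and take the least $k$ with the stated properties. By Taylor's theorem and (2.2),
$$\beta(x,h)=h^k(k!)^{-1}f^{(k)}(x)\{\lambda_k(x/h)+o(1)\}\qquad\text{as }h\to0.$$
Since $k<\sigma$, the function $\lambda_k$ takes both signs on $(0,1)$. Hence there are $h',h''\le h_0$ giving biases of opposite signs, with $x/h'$ and $x/h''$ strictly between the same two consecutive integers. The same is true at all points near $x$. Each such point therefore has an unbiased bandwidth between $h'$ and $h''$. Compactness of $\mathscr I$ provides $h_1$, and (2.3) gives the bound on $D^*$. ∎

### A.4. LOWER BOUNDS IN THEOREMS 2.3 AND 3.2

By dilation, $\mathscr H_s$ contains a smooth density which satisfies its defining bounds with $B/2$, and equals a constant $c_0>0$ on any prescribed bounded interval. Put $H=n^{-1/(2s+1)}$. Using a fixed smooth cut-off, and a distant bump to restore the integral, we obtain $f\in\mathscr H_s$ such that
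$$f(y)=c_0+\epsilon H^s\cos\{(y-x_0)/H\}$$
within distance $Lh_0$ of the points under study. Here $x_0$ is any one of those points, and $\epsilon>0$ is small and fixed.

The functions $K(\theta,\theta+\cdot)$ form a relatively compact subset of $L^1$, so the Riemann–Lebesgue lemma holds for them uniformly. Hence there is a $C_2$ such that, for $h\ge C_2H$, the result of applying $K_h$ to the cosine is at most $\frac14$ in modulus.

Suppose $|\cos\{(x-x_0)/H\}|\ge\frac12$. If $h\ge C_2H$ then $|\beta(x,h)|\ge\epsilon H^s/4$. If $h<C_2H$ then, by (2.3), the variance is at least $c(nH)^{-1}=cH^{2s}$. Thus $D^*(x)\ge cH^{2s}$. This holds at $x=x_0$, and on a fixed proportion of $\mathscr I$.

For the case $s>\sigma$ of Theorem 2.3, take instead $f(y)=c_0+\epsilon(y-x)^\sigma$ for $|y-x|\le Lh_0$. Then $|\beta(x,h)|\ge ch^\sigma$ by (2.2), and (2.3) gives $D^*(x)\ge cn^{-2\sigma/(2\sigma+1)}$. ∎

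### A.5. UPPER BOUND IN THEOREM 2.3

For an interval $I$ of length $\Delta$, let $\tilde g_I$ be the Legendre series estimator of $f$ on $I$, of degree $m$, computed from the pilot sample. Uniformly in $f\in\mathscr H_s$, and for $0\le j\le m$,
$$\sup_I|(\mathrm E\tilde g_I-f)^{(j)}|\le C\Delta^{s-j},\qquad \mathrm E\sup_I|(\tilde g_I-\mathrm E\tilde g_I)^{(j)}|^2\le C(n\Delta^{2j+1})^{-1}. \tag{A.5}$$
Indeed, the $j$th derivatives of the orthonormal polynomials on $I$ are $O(\Delta^{-j-1/2})$. The first bound follows on subtracting a Taylor polynomial from $f$. The second holds because each estimated coefficient has variance at most $B/n$.

If $s>\sigma$ then $\mathscr H_s$ is contained in a class $\mathscr H_\sigma$ with a larger constant. We may therefore assume $s\le\sigma$, so that $m<\sigma$. Take $H=n^{-1/(2s+1)}$ and $I=[x-LH,x+LH]$. Let $\hat h\in[cH,H]$ be the bandwidth given by Lemma A.1 for $g=\tilde g_I$. With $e=f-\tilde g_I$,
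$$|\beta(x,\hat h)|=|K_{\hat h}e(x)-e(x)|\le C\sup_I|e| .$$
By (A.5) and (2.3), $\mathrm E\,D(x,\hat h)\le CH^{2s}$. ∎

### A.6. PROOF OF THEOREM 3.1

Fix a square-integrable, piecewise rational $g$. Put $t_k=2^{-k}h_0$, and let $k_n$ be the least $k\ge0$ with $t_k\le n^{-1}$. For $x\in\mathscr I$, find the first $k\le k_n$ such that $x\notin E(g,t_k)$, and use the bandwidth $h\in[t_k/2,t_k]$ given by Lemma A.3.

The points with no such $k$ have measure at most $CN(g)/n$. At those points we use $h_0$, for which $D\le C$.

At the other points $\beta(x,h)=K_he(x)-e(x)$, where $e=f-g$ on $\mathscr I$ and $e=0$ elsewhere. Almost everywhere, this is bounded by a constant multiple of the Hardy–Littlewood maximal function of $e$. Since the maximal operator is bounded on $L^2$, the integrated squared bias is at most $C\int_{\mathscr I}(f-g)^2$.

Points with $k=0$ contribute at most $C/n$ to the integrated variance. Those with a given $k\ge1$ lie in $E(g,t_{k-1})$, and so contribute at most
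$$CN(g)\,t_{k-1}(nt_k)^{-1}\le CN(g)/n.$$
There are $O(\log n)$ values of $k$, and the theorem follows. ∎

### A.7. UPPER BOUND IN THEOREM 3.2

Let $H=n^{-1/(2s+1)}$. If $s\le r$, the constant bandwidth $H$ suffices. For $s>r$ we remove the logarithm from the previous argument by pairing smaller bandwidths with coarser pilot fits. Put
$$t_k=2^{-k}H,\qquad N_k=\lceil H^{-1}2^{-kr/(s-r)}\rceil ,$$
and let $k_n$ be the least $k$ with $t_k\le n^{-1}$. Divide $\mathscr I$ into $N_k$ intervals of equal length $\Delta_k$, and let $\tilde g_k$ equal $\tilde g_I$ on each such interval $I$. Then
$$\Delta_k\ge cH,\qquad t_k^r\Delta_k^{s-r}\le CH^s,\qquad\sum_{k\le k_n}N_k\le C(H^{-1}+\log n)\le CH^{-1}. \tag{A.6}$$

At $x$, find the first $k\le k_n$ such that $x\notin E(\tilde g_k,t_k)$. Let $\hat h(x)\in[t_k/2,t_k]$ be the bandwidth given by Lemma A.3 for $\tilde g_k$. If there is no such $k$, put $\hat h(x)=h_0$.

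For every pilot sample, $E(\tilde g_k,t_k)$ has measure at most $CN_kt_k$. As in Section A.6, the integrated variance and the contribution from points with no such $k$ are together at most
$$C(nH)^{-1}+Cn^{-1}\sum_{k\le k_n}N_k\le CH^{2s}.$$

Suppose $x$ receives index $k$, and let $I=I(k,x)$ be the piece containing it. Since $K$ has order $r$ and $\tilde g_I$ is reproduced at $x$, Taylor's theorem gives
$$|\beta\{x,\hat h(x)\}|\le Ct_k^r\sup_I|(f-\tilde g_I)^{(r)}|\le CH^s+Ct_k^r\sup_I|(\tilde g_I-\mathrm E\tilde g_I)^{(r)}| ,$$
by (A.5) and (A.6). The index $k$ is random, so we bound the square of the last term by its sum over all $k\le k_n$. That sum has expectation at most
$$C\sum_kt_k^{2r}(n\Delta_k^{2r+1})^{-1}\le C(nH)^{-1}\sum_k4^{-kr}\le CH^{2s}.$$
Integrating over $\mathscr I$ completes the proof. ∎

### A.8. PROOF OF THEOREM 3.3

By Theorem 2.2, points outside any fixed neighbourhoods of the $z_i$ contribute $O(n^{-1})$. Fix $z=z_i$, write $x=z+u$, and let $z+v$ be the centre of the bin containing $x$. Then
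$$2\beta(x,h)/f''(z)=(v^2+h^2/12)(1+\epsilon_1)-u^2(1+\epsilon_2), \tag{A.7}$$
where $\epsilon_1,\epsilon_2\to0$ as $|u|+h\to0$. Choose $h_0$ so small that $|\epsilon_1|,|\epsilon_2|\le\frac12$ whenever $|u|,h\le h_0$. The variance is $\{f(z)+o(1)\}(nh)^{-1}$ as $|u|+h\to0$.

Put $h_u=12^{1/2}|u|$, fix $0<\eta<\frac1{10}$, and let $0<|u|\le\delta$, where $\delta$ is small and depends on $\eta$.

*Lower bound.* If $h\ge(1+\eta)h_u$ then (A.7) gives $|\beta(x,h)|\ge cu^2$. To see this, use $\epsilon_1,\epsilon_2\to0$ when $h\le2h_u$, and $|\epsilon_1|,|\epsilon_2|\le\frac12$ otherwise. For smaller $h$, the variance is at least $(1-2\eta)f(z)(nh_u)^{-1}$. Hence, for a sufficiently large $C$,
$$D^*(x)\ge(1-2\eta)f(z)(nh_u)^{-1}\qquad\text{if }Cn^{-1/5}\le|u|\le\delta .$$

*Upper bound.* Since $z\ne0$ and $u$ is small, there is an integer $\ell$ such that $z/(\ell+\frac12)$ lies between $(1-2\eta)h_u$ and $(1-\eta)h_u$. Put $h=(z+v)/(\ell+\frac12)$, and let $v$ move from 0 to $u$. The bandwidth changes by a factor $1+O(|u|)$, and $x$ remains inside the bin centred at $z+v$. The right-hand side of (A.7) is negative at $v=0$ and positive at $v=u$. Some intermediate bandwidth is therefore unbiased, and
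$$D^*(x)\le(1+3\eta)f(z)(nh_u)^{-1}.$$

For $|u|\le Cn^{-1/5}$, the choice $h=n^{-1/5}$ gives $D^*(x)=O(n^{-4/5})$, so these points contribute $O(n^{-1})$. Finally,
$$\int_{Cn^{-1/5}\le|u|\le\delta}\frac{du}{h_u}=\frac{\log n}{5\sqrt3}+O(1).$$
Summing over $i$ and letting $\eta\to0$, we obtain the theorem. ∎
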